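# Noise-Free Tracklet Matching Across One Occlusion: A Polynomial-Time Algorithm and Its Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Two tracklets separated by an occlusion can be compared through the smallest Hankel rank among the trajectories that join them. This quantity is usually presumed intractable and replaced by a convex surrogate. In this paper we ask how much of it can be computed, for noise-free scalar tracklets with rational entries. Let the tracklets have lengths $m\ge m'$, let $g$ frames be missing, and put $M=m'+g$. The main result is a polynomial-time algorithm that finds the minimal rank within an additive error $\sqrt{2gM}$ on every input, and finds it exactly whenever it is at most $\max\{m/2,\,M-\sqrt{2gM}\}$. No incoherence, separation or stability assumption is needed. Consequently, generic targets of order $r$ can be matched across $o(r)$ missing frames from $(1+o(1))r$ frames on each side, which is asymptotically optimal. We also show that both guarantees are nearly tight. It is NP-hard to achieve error $(gM)^{1/2-\varepsilon}$ and, even for short occlusions, to compute ranks slightly above $\max\{m/2,m'\}$.

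## 1. Introduction

When several targets look alike, their identities after an occlusion must be inferred from their motion. Ding, Sznaier and Camps [7] proposed to do so by looking for the simplest linear dynamics that connect a tracklet $b$, seen before the occlusion, with a tracklet $a$, seen after it. In the form used by Ayazoglu, Sznaier and Camps [1], this leads to the similarity measure

$$s(b,a)\doteq\min_y\ \operatorname{rank}\mathbf H_{b,y,a},\tag{1}$$

where $y$ contains the missing measurements and $\mathbf H_{b,y,a}$ is the Hankel matrix of the joined sequence.

Existing methods replace (1) by a nuclear norm problem [1] or by local optimization [6], and neither is guaranteed to return the minimum. Recovery results for the Hankel nuclear norm concern random erasures under incoherence conditions [2], or a missing tail [5, 17], where the relaxation can already fail at rank two [5]. On the other hand, the hardness of general structured low-rank problems (see [9]) says nothing about a pattern as special as a single gap.

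To see the difficulty, take $b=a=(0,1)$ and three missing frames. If $c^2+c=1$, the sequence

$$0,\ 1,\ \underbrace{c,\ -c,\ -1}_{y},\ 0,\ 1$$

satisfies $x_{t+1}=cx_t-x_{t-1}$ and has the minimal rank, two. Thus optimal fillings can be multiple and irrational, and their recurrence need not be visible in either tracklet.

More generally, suppose that both tracklets have length $m$. Partial realization theory [11, 15] determines a recurrence of order $r$ from one of them when $r\le m/2$. Stacking the complete windows of both, as in identification with missing data [14], gives $2(m-r)$ linear equations for $r$ coefficients, and so cannot go beyond $r=2m/3$. Higher orders require the equations that involve the gap, and these are nonlinear.

In this paper we show that these equations can be solved in polynomial time up to order $m-O(\sqrt{gm})$, where $g\le m$ is the length of the gap. For instance, with $m=1000$ and $g=17$ the two limits above are 500 and 666, while the proposed method is exact for every trajectory of order up to 831. The idea is to search, by linear algebra, for recurrences that hold for *all* fillings at once. Two such recurrences yield a polynomial equation whose roots include every filling of unusually low order. This interpolate-and-factor strategy is modeled on Sudan's list decoder [16] and Coppersmith's method [4].

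We complement the algorithm with hardness results showing that its error, its range of exactness for short gaps, and its restriction to one gap are essentially unavoidable. To our knowledge, neither these guarantees nor the hardness of (1) were known. All results concern exact data.

## 2. Preliminaries

This section fixes the notation and states the problem.

### 2.1. Notation

| Symbol | Meaning |
|---|---|
| $\mathbb F$ | One of $\mathbb Q$, $\mathbb R$, $\mathbb C$. |
| $x(z)$ | The polynomial $\sum_t x_tz^t$ of a sequence $(x_0,x_1,\dots)$. The two are identified. |
| $[z^t]S$ | Coefficient of $z^t$ in the power series $S$. |
| $m,\ m'$ | Lengths of the tracklets $b$ and $a$. |
| $g$ | Number of missing frames. |
| $N,\ M,\ \Delta$ | $N=m+g+m'$, $\ M=m'+g$, $\ \Delta=\sqrt{2gM}$. |
| $x[y]$ | The joined sequence $(b,y,a)$. |

### 2.2. The order of a sequence

An *annihilator of order $\ell$* of a sequence $x$ of length $N$ is a pair of polynomials $(p,q)$ such that

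$$p\,x\equiv q \pmod{z^N},\qquad \deg p\le\ell,\qquad \deg q<\ell .$$

Such a $q$ exists precisely when $\sum_{i=0}^{\ell}p_ix_{t-i}=0$ for $\ell\le t<N$. The annihilator is *nontrivial* if $p\ne0$. We write $\operatorname{ord}(x)$ for the least order of a nontrivial annihilator.

The order is at most $\lceil N/2\rceil$ and is invariant under time reversal. It is classical that it equals the rank of the Hankel matrix of $x$ with $\lceil N/2\rceil$ rows [12]. This is the matrix meant in (1).

**Lemma 1.** *If $(p,q)$ and $(u,v)$ annihilate the same sequence of length $N$, and their orders add up to at most $N$, then $pv=qu$.*

*Proof.* The polynomial $pv-qu$ is divisible by $z^N$ and has degree less than $N$. □

### 2.3. The tracklet matching problem

**Problem 1.** *Given $b\in\mathbb Q^m$, $a\in\mathbb Q^{m'}$ and $g$, with $m,m',g\ge1$, find a filling $y\in\mathbb F^g$ that attains*

$$s\doteq\min_{y\in\mathbb F^g}\operatorname{ord}(x[y]).$$

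Reversing time if necessary, we always assume that $m\ge m'$. We also write $\bar s\doteq\max_{y\in\mathbb F^g}\operatorname{ord}(x[y])$.

**Remark 1.** "Polynomial time" means polynomial in $N$ and in the bit length of the data. Irrational fillings are returned exactly, as vectors over a number field.

## 3. An interpolation approach to tracklet matching

The equation $p\,x[y]\equiv q$ is bilinear in $p$ and $y$. We remove this coupling by treating the entire polynomial $y(z)$ as one indeterminate $Y$, on which the annihilator may depend.

### 3.1. Annihilators valid for all fillings

Define

$$X(z,Y)\doteq b(z)+z^mY+z^{m+g}a(z),\qquad J\doteq\big\lfloor\sqrt{2M/g}\big\rfloor-1\ \ge0 .$$

Give the monomial $z^iY^j$ the weight $i+jg$, and let $\operatorname{wdeg}$ denote the resulting degree. The *weight* of a pair $(u,v)\in\mathbb Q[z,Y]^2$ is $\max\{\operatorname{wdeg}u,\,1+\operatorname{wdeg}v\}$.

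For $0\le r\le N$, let $\mathcal V_r$ be the vector space of pairs of weight at most $N-r$ and degree at most $J$ in $Y$ that satisfy

$$u(z,Y)\,X(z,Y)\equiv v(z,Y)\pmod{z^N}\tag{2}$$

identically in $Y$. Condition (2) is linear in the coefficients of $u$ and $v$.

**Lemma 2.** *Let $(u_1,v_1),(u_2,v_2)\in\mathcal V_r$ and $Q\doteq u_1v_2-u_2v_1$. If $\operatorname{ord}(x[y])\le r$, then $Q(z,y(z))=0$.*

*Proof.* Let $(p,q)$ be a nontrivial annihilator of $x[y]$ of order $r$. Substituting $Y=y(z)$ in (2) gives annihilators of $x[y]$ of order $N-r$. By Lemma 1, $v_i(z,y)=u_i(z,y)\,q/p$ for $i=1,2$. Hence $Q(z,y)=0$. □

This is useful only if $Q\ne0$. The key point, proved in Appendix A, is a dichotomy. Either two pairs with $Q\neq0$ exist, or *every* filling has order less than $r+\Delta$. In the second case there is little left to optimize.

### 3.2. The algorithm

Besides the roots of $Q$, we use one classical candidate. Let $(p_b,q_b)$ be a nontrivial annihilator of $b$ of least order. Since $\deg p_b\le m$, every power of $z$ dividing $p_b$ also divides $q_b$, so $q_b/p_b$ is a power series. Let $y^b$ consist of its coefficients in positions $m,\dots,m+g-1$.

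**Algorithm 3.2: TRACKLET MATCHING BY INTERPOLATION**

1. For $r=N,N-1,\dots,0$, compute a basis of $\mathcal V_r$. Stop at the first $r$ for which two basis elements give $Q\ne0$.
2. Let $\mathcal L$ be the set of $y\in\mathbb F^g$ with $Q(z,y(z))=0$. If step 1 found no $Q$, let $\mathcal L=\emptyset$.
3. Return a filling $\hat y\in\mathcal L\cup\{y^b\}$ of least order, and its order $\hat s$.

**Theorem 1.** *Algorithm 3.2 runs in deterministic polynomial time. For every instance of Problem 1:*

1. *The list $\mathcal L$ has fewer than $\sqrt{8M/g}$ elements, and contains every filling of order at most $\max\{M,\bar s\}-\Delta$.*
2. *The output satisfies $s\le\hat s<s+\sqrt{2gM}$.*
3. *If $s\le\max\{m/2,\ M-\sqrt{2gM}\}$, then $\hat s=s$.*

*In particular, if $g\le m$ then $\hat s\le(1+4\sqrt{g/m})\,s$.*

*Proof.* See Appendix A. □

## 4. Applications and limits

We first apply Theorem 1 to the labeling of targets, and then show how little room is left for improvement.

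### 4.1. Maintaining identities across occlusion

Consider $K\ge2$ targets that are hidden during the same $g$ frames, and take $\mathbb F=\mathbb R$. Each target obeys its own unknown recurrence $x_t=\sum_{i=1}^rc_ix_{t-i}$, with $r\ge1$. It is described by $2r$ real parameters: the coefficients and the first $r$ positions. Let $b^i$ and $a^i$ be the tracklets of target $i$.

**Corollary 1.**

1. *Suppose that $r\le M-\sqrt{2gM}$. For all rational parameters outside the zero set of a nonzero polynomial, Algorithm 3.2 applied to $(b^i,a^j)$ returns $\hat s\le r$ if and only if $i=j$.*
2. *Suppose that $m+m'\le2r$. On a nonempty open set of parameters, $s(b^i,a^j)\le r$ for all $i,j$.*

*Proof.* See Appendix B. □

Thus, for tracklets of equal length and $g\le r$, a length of $r+O(\sqrt{gr})$ suffices to recover all identities of generic targets in polynomial time. With length $r$, every pairing can be consistent with the model.

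### 4.2. Computational limits

**Theorem 2.** *Let $\mathbb F$ be $\mathbb Q$, $\mathbb R$ or $\mathbb C$, and fix $0<\varepsilon<1/2$. The following tasks are NP-hard.*

1. *Estimating $s$ within an additive error $(gM)^{1/2-\varepsilon}$. For any fixed $\beta\in[0,1]$, this remains true on instances with $N^{\beta-\varepsilon}\le g\le N^{\beta+\varepsilon}$.*
2. *Computing $s$, for any fixed rational $\theta\in(0,1]$, on instances with*
$$g\le N^\varepsilon,\qquad |m'-\theta m|\le N^\varepsilon,\qquad s\le\max\{m/2,m'\}+N^\varepsilon .$$
3. *Approximating, within any fixed factor smaller than $9/8$, the least order of a completion of a rational sequence of length $N$ that has two gaps, each of length at most $N^\varepsilon$.*

*Proof.* See Appendix C. □

Part 1 shows that the error in Theorem 1 has the optimal exponent at every scale of the gap, unless P = NP. Part 2 locates the transition from tractable to intractable orders, for short gaps, at $\max\{m/2,m'\}\pm o(N)$. Part 3 shows that the ratio $1+o(1)$, which Theorem 1 achieves for one short gap, is out of reach for two.

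## 5. Conclusions

For exact scalar data and one short occlusion, the rank-based similarity between tracklets can be computed without relaxation, for orders almost up to the length of the shorter tracklet. Beyond that range it can still be approximated within $\sqrt{2gM}$, and no polynomial improvement of this error is possible unless P = NP. The algorithm uses only linear algebra and the roots of one bivariate polynomial.

We have not addressed sensitivity to noise or outliers. In addition, the hard instances can have nearly equal, but not exactly equal, tracklet lengths. Hardness for $m=m'$ remains open, as does the exact location of the transition for long gaps.

## A. Proof of Theorem 1

Put $D_1=\max\{M,\bar s\}$, $r=\lfloor D_1-\Delta\rfloor$ and $D=N-r$. Steps 1–3 show that, if $r\ge0$, then $\mathcal V_r$ contains two pairs with $Q\ne0$.

**Step 1: a lower bound on the dimension.** The coefficient of $Y^j$ in $u$ has at least $D-jg+1$ free entries, and that in $v$ has at least $D-jg$. In (2), each of $Y^0,\dots,Y^J$ imposes at most $N$ equations. The coefficient of $Y^{J+1}$ is already divisible by $z^m$, so it imposes at most $N-m=M$. Therefore

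$$\dim\mathcal V_r\ \ge\ (J+1)(2D+1-Jg-N)-M.\tag{3}$$

**Step 2: the proportional case.** Suppose that $\mathcal V_r\ne0$ and that $Q=0$ for any two of its elements. Since $\mathbb Q[z,Y]$ is a unique factorization domain, all elements of $\mathcal V_r$ are polynomial multiples of one coprime pair $(\bar u,\bar v)$.

Let $k\ge0$ be the least integer such that $(u_0,v_0)\doteq z^k(\bar u,\bar v)$ satisfies (2). Since $z$ is prime, a multiple $\eta(\bar u,\bar v)$ satisfies (2) only if $z^k$ divides $\eta$. Hence, if $D_0\le D$ denotes the weight of $(u_0,v_0)$,

$$\mathcal V_r\subseteq\{\eta\,(u_0,v_0):\ \deg_Y\eta\le J,\ \operatorname{wdeg}\eta\le D-D_0\}.\tag{4}$$

We claim that $D_0\ge D_1$.

First, fix any filling $y$. The polynomials $\bar u,\bar v$ remain coprime over $\mathbb C$, so $Y-y(z)$ does not divide both. Thus $u_0(z,y)$ and $v_0(z,y)$ are not both zero. If the first were zero, the second would be a multiple of $z^N$ of degree less than $N$, and hence zero as well. So they form a nontrivial annihilator of $x[y]$ of order $D_0$. This proves $D_0\ge\bar s$, and also that $u_0\ne0$.

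Next, write $u_0=\sum_ju^{(j)}Y^j$ and $v_0=\sum_jv^{(j)}Y^j$, and let $i$ be the largest index with $(u^{(i)},v^{(i)})\neq(0,0)$.

- If $u^{(i)}\ne0$, the coefficient of $Y^{i+1}$ in (2) gives $z^mu^{(i)}\equiv0\pmod{z^N}$. Hence $D_0\ge\deg u^{(i)}\ge M$.
- If $u^{(i)}=0$, then $i\ge1$, and the coefficient of $Y^i$ gives $v^{(i)}\equiv z^mu^{(i-1)}\pmod{z^N}$. So $v^{(i)}$ is a nonzero multiple of $z^m$, and $D_0>m+g\ge M$.

This proves the claim.

**Step 3: comparison.** Since $2M\le N+g$ and $2\bar s\le N+1$, we have $2D_1\le N+g$. Consequently

$$D-D_1=(N-2D_1)+(D_1-r)\ge\Delta-g\ge Jg .$$

Suppose that $Q=0$ for any two elements of $\mathcal V_r$. Counting monomials in (4) gives

$$\dim\mathcal V_r\le\sum_{j=0}^J(D-D_1+1-jg)=(J+1)\Big(D-D_1+1-\frac{Jg}2\Big).\tag{5}$$

This bound also holds if $\mathcal V_r=0$.

Put $\alpha=\sqrt{2M/g}$, so that $\Delta=\alpha g$, $M=\alpha^2g/2$ and $0\le\alpha-J-1<1$. The right side of (3) minus that of (5) equals

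$$(J+1)\Big(D_1-r-\frac{Jg}2\Big)-M\ \ge\ \frac g2\Big[(J+1)(2\alpha-J)-\alpha^2\Big]=\frac g2\Big[J+1-(\alpha-J-1)^2\Big]>0 .$$

This is a contradiction. So two pairs with $Q\neq0$ exist and, by bilinearity, two can be found in any basis.

**Step 4: the guarantees.** If $r\geq0$, the algorithm stops at a value at least $r$, and Lemma 2 shows that $\mathcal L$ contains all fillings of order at most $r$. If $r<0$ there are no such fillings. In all cases $|\mathcal L|\le2J<\sqrt{8M/g}$, because $\deg_YQ\le2J$. This proves part 1.

If $s\le\bar s-\Delta$, then $\mathcal L$ contains an optimal filling. Otherwise $\hat s\le\bar s<s+\Delta$. This proves part 2.

For part 3, the case $s\le M-\Delta$ follows from part 1. Suppose that $s\le m/2$. Let $y$ be optimal, and let $(p,q)$ be a nontrivial annihilator of $x[y]$ of order $s$. It also annihilates $b$, so $q/p=q_b/p_b$ by Lemma 1.

Let $z^j$ be the largest power of $z$ dividing $p$. Then $x[y]\equiv q_b/p_b\pmod{z^{N-j}}$. By the definition of $y^b$, it follows that $x[y^b]\equiv x[y]\pmod{z^{N-j}}$. Therefore $(p,q)$ annihilates $x[y^b]$, and $y^b$ is optimal.

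Finally, if $g\le m$ and $s>m/2$, then $\Delta\le2\sqrt{gm}\le4s\sqrt{g/m}$. This gives the stated ratio.

**Step 5: running time.** Step 1 of the algorithm solves at most $N+1$ rational linear systems of size $O((J+1)N)$.

For step 2, replace $Q$ by its squarefree part. Choose an integer $z_0$ at which neither its leading coefficient nor its discriminant in $Y$ vanishes; polynomially many trials suffice. Distinct roots $y(z)$ then take distinct values at $z_0$. Hence each root has its coefficients in the field $\mathbb Q(y(z_0))$, of degree at most $2J$, and is real or rational exactly when $y(z_0)$ is.

It therefore suffices to factor $Q(z_0,Y)$ over $\mathbb Q$, and then to factor $Q$ over the field defined by each irreducible factor. Polynomials in a fixed number of variables over a number field can be factored in deterministic polynomial time [13]. We retain the linear factors $Y-y(z)$ with $y\in\mathbb F[z]$ and $\deg y<g$. Step 3 consists of rank computations over these fields. □

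## B. Proof of Corollary 1

We first show that, for any $k\le2r$ distinct times $t_j\ge0$, the map from the parameters of one target to its positions at these times has a Jacobian of rank $k$ at some point.

Consider the trajectories $\sum_{i=1}^r\gamma_i\zeta_i^t$, with distinct $\zeta_i>0$ and $\gamma_i\ne0$. A linear dependence among the rows of the Jacobian with respect to $(\gamma,\zeta)$ would give a nonzero polynomial $\sum_j\lambda_jz^{t_j}$ with at most $2r$ terms and $r$ double positive roots. This contradicts Descartes' rule of signs. Since the parameters are smooth functions of $(\gamma,\zeta)$, the claim follows.

*Part 1.* A nonzero $p$ of degree at most $r$ has $r$ degrees of freedom up to scale, and the sequences it annihilates with order $r$ form a space of dimension $r$. Hence the pairs $(b,a)$ with $s(b,a)\le r$ lie in a complex algebraic set $Z$ of dimension at most $2r$.

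Since $\Delta>g$, the hypothesis gives $r<m'\le m$. For $i\neq j$, the polynomial map from the parameters to $(b^i,a^j)$ therefore has, at some point, rank

$$\min\{m,2r\}+\min\{m',2r\}>2r .$$

Its image is not contained in $Z$, so some polynomial vanishing on $Z$ pulls back to a nonzero polynomial in the parameters. Take the product of these polynomials over all $i\ne j$. Outside its zero set, $\hat s\ge s>r$ whenever $i\ne j$. For $i=j$, Theorem 1 gives $\hat s=s\le r$.

*Part 2.* The map from the parameters of one target to $(b,a)$ is a submersion at some point. Its image thus contains a product $B\times A$ of nonempty open sets. If all targets lie in the preimage of $B\times A$, then every pair $(b^i,a^j)$ lies in the image. □

## C. Proof of Theorem 2

We show that the order of a joined sequence can be made to measure how far the filling is from solving an arbitrary polynomial congruence.

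### C.1. Simulating a congruence

The first lemma is one step of the classical continued fraction approach to partial realization [11].

**Lemma 3.** *Let $r,W\ge1$, and let $x=z^{r-1}\tilde S$ have length $N=2r+W$, with $\tilde S(0)=1$. Put $\omega_t=[z^{r+1+t}]\tilde S^{-1}$ for $0\le t<W$. Then $\operatorname{ord}(x)=r+\operatorname{ord}(\omega)$.*

*Proof.* Both sides are at most $r+W$. Let $(p,q)$ be a nontrivial annihilator of $x$ of order $\ell\le r+W$. Then $q=z^{r-1}\hat p$ with $\deg\hat p\le\ell-r$, and

$$p\equiv\hat p\,\tilde S^{-1}\pmod{z^{r+W+1}}.\tag{6}$$

Since $p\ne0$ and $\deg p\le r+W$, we have $\hat p\ne0$, and so $\ell\ge r$. The coefficients of the right side of (6) vanish in positions $\ell+1,\dots,r+W$. This says exactly that $\hat p$ annihilates $\omega$ with order $\ell-r$.

Conversely, given such a $\hat p\ne0$, equation (6) defines a nonzero $p$ of degree at most $\ell$, and $(p,z^{r-1}\hat p)$ annihilates $x$. □

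**Lemma 4.** *Let $F\in\mathbb Q[z]$ have degree $f\ge1$, with $F(0)\ne0$. Let $P=\sum_{i=0}^eP_i(z)Y^i$ have rational coefficients, with $e\ge1$. For $y\in\mathbb F^g$ define*

$$c(y)=f-\deg\gcd\big(F,\ P(z,y(z))\big).$$

*Let $h,w,L,r$ be integers with*

$$h\ge1,\qquad w\ge2f+h,\qquad L\ge w+eg+2,\qquad r=e(L+g).\tag{7}$$

*In time polynomial in $r$ and in the size of $F$ and $P$, one can construct an instance of Problem 1 with gap $g$ such that*

$$m=r+L-1,\qquad m'=r+w+h+1-L-g,\qquad s=r+h+\min_yc(y).$$

*Proof.* Normalize $F(0)=1$, and note that $z$ is invertible modulo $F$. For a polynomial $A$ and $t\in\mathbb Z$, let $\langle A\rangle_t$ be the constant term of $z^{-t}A \bmod F$. Then $\langle zA\rangle_t=\langle A\rangle_{t-1}$. Division in increasing powers of $z$ gives

$$\sum_{t\ge0}\langle A\rangle_tz^t=\frac{A\bmod F}{F}.\tag{8}$$

*Construction.* We choose $S=1+\sum_{t=1}^{r+w+h}S_tz^t$ so that

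$$[z^{r+1-iL+t}]\,S^{-i-1}=(-1)^i\langle P_i\rangle_t+\delta_{i0}\delta_{tw},\qquad 0\le i\le e,\quad -eg\le t\le w,\tag{9}$$

where $\delta$ is the Kronecker symbol. By (7), the positions involved for different $i$ form disjoint intervals $I_i\subseteq[1,r+w+1]$. Moreover, for $t\ge1$,

$$[z^t]S^{-i-1}=-(i+1)S_t+[z^t]\sum_{j\ge2}\binom{-i-1}{j}(S-1)^j,\tag{10}$$

and the last term involves only $S_1,\dots,S_{t-1}$. So (9) can be solved one coefficient at a time, with $S_t=0$ outside the intervals.

Set $N=2r+w+h$ and consider the sequences

$$x=z^{r-1}\big(S+z^Ly\big),\qquad y\in\mathbb F^g .$$

These are exactly the completions of two fixed tracklets of the stated lengths, with $y$ a translate of the filling. By (7), $m\ge m'\ge1$.

*The order of a completion.* We have

$$(S+z^Ly)^{-1}=\sum_{i\ge0}(-1)^iz^{iL}y^iS^{-i-1}.\tag{11}$$

Since $(e+1)L>r+1+w$, terms with $i>e$ do not affect positions up to $r+1+w$. For $i\le e$ we have $\deg y^i\le eg$. Hence, by (9), the sequence $\omega$ of Lemma 3, which has length $w+h$, satisfies

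$$\omega_t=\langle P(z,y)\rangle_t+\delta_{tw},\qquad0\le t\le w .$$

By (8), this means that

$$\omega\equiv R_1/F_1+z^w\pmod{z^{w+1}},$$

where $R_1,F_1$ are coprime, $F_1(0)\neq0$, and $\deg R_1<\deg F_1=c(y)$. Thus $(z^hF_1,z^hR_1)$ annihilates $\omega$ with order $c(y)+h$.

Conversely, let $(p,q)$ be a nontrivial annihilator of $\omega$ of order at most $c(y)+h$. Since $2c(y)+h\le w$, Lemma 1 applied to the first $w$ entries gives $(p,q)=\eta(F_1,R_1)$ for a polynomial $\eta\ne0$. Then $p\omega-q=\eta F_1z^w(1+O(z))$ must be divisible by $z^{w+h}$. So $z^h$ divides $\eta$, and $\deg p\ge c(y)+h$.

Hence $\operatorname{ord}(\omega)=c(y)+h$, and Lemma 3 gives $\operatorname{ord}(x)=r+h+c(y)$.

*Bit size.* The values prescribed in (9) have polynomial bit length. Let $H\ge1$ bound their moduli, let $E=e+1$, and let $B$ be $E!$ times their common denominator. Each monomial in the last term of (10) has at least two factors, whose indices add up to $t$. Induction then gives $B^{2t-1}S_t\in\mathbb Z$.

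To bound the moduli, put $\tau=1/(16HE^2)$ and $\sigma_t=\sum_{j=1}^t|S_j|\tau^j$. Since $|\binom{-i-1}{j}|\le E^j$, equation (10) yields

$$\sigma_t\le2H\tau+\sum_{j\ge2}(E\sigma_{t-1})^j .$$

By induction $\sigma_t\le1/(4E^2)$, so $|S_t|\le\tau^{-t}$. All numbers therefore have polynomial bit length. □

In the reductions below, positive instances have rational witnesses, and the bounds for negative instances hold for all complex $y$. They thus cover the three fields at once. The number $n$ of items may be assumed large.

### C.2. Proof of part 1

We reduce from the NP-complete problem PARTITION [8]: given positive integers $\xi_1,\dots,\xi_n$, decide whether $\sum_i\epsilon_i\xi_i=0$ for some signs $\epsilon_i$. Encoding signs as two admissible values of a polynomial is in the spirit of [10]. Here we amplify the effect through multiplicities and powers.

For integers $d,k\ge1$, set

$$F_0=\prod_{i=1}^n(z-i)^d,\qquad G_i=\frac{F_0}{(z-i)^d},\qquad V=\sum_i\xi_iG_i,$$

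and take

$$g=(n-1)d,\qquad F=F_0^k,\qquad P=(Y^2-V^2)^k .$$

For any signs, the polynomial $y_\epsilon=\sum_i\epsilon_i\xi_iG_i$ is congruent to $\epsilon_iV$ modulo $(z-i)^d$. Its degree is at most $g$, and its coefficient of $z^g$ is $\sum_i\epsilon_i\xi_i$. So if a partition exists, then some $y_\epsilon$ is a filling, and $c(y_\epsilon)=0$.

Suppose that no partition exists, and let $\deg y<g$. Since $V(i)\neq0$, we can choose signs with $y(i)+\epsilon_iV(i)\ne0$ for all $i$. Let $d_i$ be the multiplicity of $i$ as a root of $y^2-V^2$, capped at $d$. Then $(z-i)^{d_i}$ divides $y-\epsilon_iV$, and hence $y-y_\epsilon$. The latter has degree exactly $g$, so $\sum_id_i\le(n-1)d$. Therefore

$$c(y)=k\Big(nd-\sum_id_i\Big)\ge kd .$$

Apply Lemma 4 with $e=2k$, $f=knd$, $h=1$, $w=2f+1$ and $L=w+eg+2$. Then $s=r+1$ in the positive case and $s\ge r+1+kd$ in the negative case. Moreover,

$$g=\Theta(nd),\qquad M=\Theta(N)=\Theta(k^2nd),\qquad kd=\Theta\big(\sqrt{gM}/n\big).$$

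Take $d=n^{C_1}$ and $k=n^{C_2}$, with fixed positive integers satisfying

$$\Big|\frac{C_1+1}{C_1+2C_2+1}-\beta\Big|<\varepsilon,\qquad \varepsilon(C_1+2C_2+1)>1 .$$

For large $n$, the gap $g$ lies in the required range and $(gM)^{1/2-\varepsilon}<kd/2$. An estimate with this error thus decides PARTITION. □

### C.3. Proof of part 2

It is NP-hard to decide whether $k\ge2$ out of $n$ distinct positive integers $\xi_i$ add up to a given $\xi_0$. Indeed, in an instance of exact cover by 3-sets [8], one can write the incidence vectors as integers in base $n+1$. Following the reduction for Reed–Solomon codes in [3], take

$$g=k-1,\qquad F=\prod_{i=1}^n(z-\xi_i),\qquad P=z^k-\xi_0z^{k-1}-Y .$$

As $y$ varies, $P(z,y)$ ranges over the monic polynomials of degree $k$ whose roots add up to $\xi_0$. Hence $\min_yc(y)=n-k$ if and only if the instance is positive.

Apply Lemma 4 with $e=1$ and $L=n^{\lceil2/\varepsilon\rceil}$, and with

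$$w=\min\{\lceil2\theta L\rceil,\ L-g-2\},\qquad h=\max\big\{1,\ \min\{\lceil2\theta L\rceil-w,\ w-2n\}\big\}.$$

Conditions (7) hold for large $n$, and $h=\max\{0,2\theta-1\}L+O(n)$. Consequently

$$m=2L+O(n),\qquad m'=2\theta L+O(n),\qquad s=\max\{L,2\theta L\}+O(n).$$

Since $g<n=O(N^{\varepsilon/2})$, the instance has the stated properties. □

### C.4. Proof of part 3

Take parameters as in (7), with $e=4$, and consider the sequences with two gaps

$$x=z^{r-1}\big(S+z^{2L}y_1+z^{3L}y_2\big),\qquad y_1,y_2\in\mathbb F^g .$$

Modulo $z^{5L}$, expansion (11) becomes

$$S^{-1}-z^{2L}y_1S^{-2}-z^{3L}y_2S^{-2}+z^{4L}y_1^2S^{-3}.$$

The contributions of these four terms to $\omega_0,\dots,\omega_w$ involve the coefficients of $S^{-1},S^{-2},S^{-2},S^{-3}$ on the disjoint intervals $I_0,I_2,I_3,I_4$, respectively. By (10), these coefficients can be prescribed as in (9). The rest of the proof of Lemma 4 is unchanged, and gives

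$$\operatorname{ord}(x)=r+h+f-\deg\gcd\big(F,\ P(z,y_1,y_2)\big)$$

for any prescribed $\mathbb Q[z]$-linear combination $P$ of $1,Y_1,Y_2,Y_1^2$.

Let $F_0$ and $V$ be as in Section C.2, with $d=1$, and take

$$g=n-1,\qquad P=Y_1^2-V^2-F_0Y_2,\qquad F=(1-z)^f,\qquad f=n^{\lceil2/\varepsilon\rceil}.$$

If a partition exists, then $P$ vanishes at $y_1=y_\epsilon$ and $y_2=(y_1^2-V^2)/F_0$, both of degree less than $g$. Otherwise, Section C.2 shows that $F_0$ never divides $y_1^2-V^2$. In that case $P(z,y_1,y_2)$ is always a nonzero polynomial of degree at most $2n$.

Choose $h=1$, $w=2f+1$ and $L=w+4g+2$, so that $r=8f+O(n)$. The least order is then $8f+O(n)$ in the positive case and at least $9f-O(n)$ in the negative case. The ratio of these bounds tends to $9/8$, and $g\le N^\varepsilon$. □
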